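# Memory and sparsity limits of stochastic variational entity resolution under microclustering Ewens–Pitman partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beraha and Favaro (2025) scale up Bayesian entity resolution by stochastic variational inference with at most $V$ non-zero responsibilities per record. We determine how far these devices can be pushed when $n$ records follow their model, with $L$ identically distributed attributes and a fixed positive distortion rate. Our main bounds cover every method that labels a record using only that record, its index and a global state. For any $L$, a state of $o(n\log n)$ bits forces the adjusted Rand index to zero. When $L/\log n\to\infty$, we find the exact best index attainable with $mn\log n$ nats. When $L/\log n$ exceeds the threshold for pairwise linkage, we find the exact trade-off between $m$ and $\log V/\log n$ at which the sparse supports can contain the true clusters. We also show that, for bounded mini-batch size and bounded $V$, the original step sizes need polynomially many passes before the final state gives a useful partition.

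## 1 Introduction

### 1.1 Motivation: the price of scalable entity resolution

Entity resolution (ER) groups noisy records according to the entity they describe. In the microclustering Ewens–Pitman (M-EP) model of Beraha and Favaro (2025), the number of entities is proportional to the number $n$ of records, so a variational approximation has order $n^2$ responsibilities. They reduce this burden in two ways. Stochastic variational inference (SVI; Hoffman et al., 2013) maintains a global state, updated from mini-batches, from which the responsibilities of any record can be recomputed. Top-$V$ thresholding (Hughes and Sudderth, 2016) keeps only $V$ responsibilities per record.

The global state still holds order $nL$ numbers, and in their experiments accuracy depends markedly on $V$. This leaves open whether a much smaller state would suffice, whether a larger $V$ can make up for a smaller state, and how much of the file the mini-batches must visit.

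### 1.2 Background and challenges

Known limits for ER concern the information in the data (Steorts et al., 2017; Johndrow et al., 2018). Sharp thresholds are available for matching two databases (Shirani et al., 2019) and several databases (Wang and Hu, 2026). These results place no restriction on memory or sparsity.

The closest work lies in hashing and information theory. Bogdanov and Mossel (2011) use hypercontractivity to bound the probability that two noisy copies of a string produce the same high-entropy output. Andoni and Razenshteyn (2016) prove lower bounds for data-dependent locality-sensitive hash functions of description length $n^{1-\Omega(1)}$. Liu et al. (2015, 2020) determine how much a helper who sees several correlated strings must broadcast for their holders to agree on a common value. Their rate is our cost for a single cluster when $V=1$, and our Lemma 2 is a version of their inequality. Brown et al. (2021) and Feldman et al. (2025) show that labelling fresh points from sparsely sampled clusters requires memorization.

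In ER, one state serves order $n$ clusters, and no record knows which part of it concerns its own cluster. Moreover, a method may return several labels, or recover only fragments of a cluster.

### 1.3 Preview of our contributions

We show that a cluster of size $r$ costs $\gamma_r\log n$ nats of global state, where $\gamma_r$ depends on $L/\log n$ and $\log V/\log n$, and that these costs add up. This gives a bound for all methods, which a polynomial-time construction matches when $L/\log n$ exceeds the threshold for pairwise linkage (Theorem 1). For $V=1$ we bound the adjusted Rand index (ARI) for every $L$, and the bound is attained when $L/\log n\to\infty$ (Theorem 2). Thus we locate, with its constant, the description length of order $n\log n$ at which data-dependent hashing escapes the hypercontractive obstruction in this model. Two shorter results concern mini-batches and step sizes (Propositions 2 and 3).

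## 2 The trade-off between memory and sparsity

### 2.1 The microclustering Ewens–Pitman model

Fix $\alpha\in[0,1)$ and $\lambda>0$. Let $\Pi_n$ be the Ewens–Pitman partition of $[n]$ with discount $\alpha$ and strength $\lambda n$, and let $M_{r,n}$ be its number of blocks of size $r$. By Beraha and Favaro (2025, Proposition 1), in mean and in probability,
$$
\frac{M_{r,n}}{n}\longrightarrow\mathcal M(r)=\frac{(1-\alpha)_{(r-1)}}{r!}\lambda^{1-\alpha}(\lambda+1)^{\alpha-r},\tag{1}
$$
where $(a)_{(u)}$ denotes the rising factorial.

Fix $D\ge2$, a positive probability vector $p$ on $[D]$, and $\beta\in(0,1)$. Each block receives an entity with $L$ independent attributes of law $p$. The record $x_i\in[D]^L$ copies each attribute of its entity with probability $1-\beta$ and otherwise redraws it from $p$, independently across records and attributes. We write $\boldsymbol X=(x_1,\ldots,x_n)$ and treat all parameters as known.

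Let $(X_1,\ldots,X_r)\sim P_r$ be the values of one attribute in $r$ records of one entity. Set $H=H(X_1)$ and $J=I(X_1;X_2)$, so that $0<J<H$. Logarithms are natural.

### 2.2 Schemes with a global state

**Definition 1.** A *scheme* consists of a random seed $\omega$ independent of $(\Pi_n,\boldsymbol X)$, a random state $S$, and a fixed map $\Lambda$. Record $i$ receives the non-empty list $\Lambda_i=\Lambda(S,\omega,i,x_i)$ of at most $V$ labels from a countable set. The scheme is *data-driven* if $S$ is a function of $(\boldsymbol X,\omega)$. Its *memory* is $\mathsf M_n=I(S;\Pi_n,\boldsymbol X\mid\omega)$. A sequence of schemes has *memory rate* $m$ if $\limsup \mathsf M_n/(n\log n)\le m$.

A state stored in $N$ bits has $\mathsf M_n\le N\log2$. In top-$V$ SVI, $S$ collects the soft counts and stick parameters, and $\Lambda_i$ is the support of the responsibilities of record $i$. Since $\Lambda$ may use the index $i$, the definition also covers stored responsibility matrices, as well as learned hash functions and amortized encoders. Unless a scheme is data-driven, its state may depend on the true partition.

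**Definition 2.** Assign distinct labels to the blocks of $\Pi_n$, and call a block *covered* if its label lies in the list of each of its records. The *coverage* $C_n$ is the fraction of records in covered blocks, maximized over assignments.

A mean-field distribution with supports $\Lambda_i$ gives positive probability to the true partition exactly when $C_n=1$. For $V=1$ the labels define a partition, and we denote by $\mathrm{ARI}_n$ its adjusted Rand index against $\Pi_n$.

### 2.3 The cost of a cluster

For $a\in[0,H]$ define
$$
\Phi_r(a)=\inf\Big\{I(U;X_1,\ldots,X_r):\ \frac1r\sum_{j=1}^rI(U;X_j)\ge a\Big\},
$$
where $U$ ranges over finite-valued variables jointly distributed with $(X_1,\ldots,X_r)$. Let $\mathsf Tf=(1-\beta)f+\beta\,\mathrm E_pf$ be the distortion operator on functions on $[D]$. Let $q_r$ be the least $q\ge1$ such that $\|\mathsf Tf\|_{L^r(p)}\le\|f\|_{L^q(p)}$ for all $f$, and set $g_r=r/q_r-1$. For $v\in[0,1)$ and $1/H<c<\infty$, put
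$$
\gamma_r(c,v)=\Big[c\,\Phi_r\Big(\frac{1-v}{c}\Big)-1\Big]_+,\qquad \gamma_r(\infty,v)=\big[(1-v)(1+g_r)-1\big]_+ .
$$

**Proposition 1.**

*i) As $c\uparrow\infty$, $\gamma_r(c,v)$ decreases to $\gamma_r(\infty,v)$.*

*ii) We have $0=g_1<g_2\le g_3\le\cdots$, and $g_r/(r-1)$ is non-increasing in $r\ge2$.*

*iii) Let $\varrho=(1-\beta)^2$ and $p_*=\min_dp_d$. If $p_*=1/2$, then $g_r=(r-1)(1-\varrho)/(1+(r-1)\varrho)$. If $p_*<1/2$, then*
$$
g_2=\frac{\operatorname{artanh}\big((1-2p_*)\frac{1-\varrho}{1+\varrho}\big)}{\operatorname{artanh}(1-2p_*)}.
$$

The proof, in A.2, rests on known hypercontractive inequalities.

### 2.4 Optimal coverage and optimal accuracy

Let $\Xi(m;c,v)$ be the set of sequences $\xi\in[0,1]^{\mathbb N}$ with $\sum_r\mathcal M(r)\gamma_r(c,v)\xi_r\le m$. The entry $\xi_r$ is the fraction of blocks of size $r$ on which memory is spent. Define
$$
F(m;c,v)=\max_{\xi\in\Xi(m;c,v)}\sum_{r\ge1}r\mathcal M(r)\xi_r,\qquad m^*(c,v)=\sum_{r\ge1}\mathcal M(r)\gamma_r(c,v).
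$$
Since $\sum_rr\mathcal M(r)=1$, we have $F(m;c,v)=1$ exactly when $m\ge m^*(c,v)$.

**Theorem 1.** *Let $m\ge0$, $\log V/\log n\to v\in[0,1)$ and $L/\log n\to c\in[0,\infty]$.*

*i) If $c>1/H$, every sequence of schemes with memory rate $m$ satisfies $\limsup\mathrm E[C_n]\le F(m;c,v)$. The bound $F(m;\infty,v)$ holds with no assumption on $L$.*

*ii) If $c>1/J$, then for each $\varepsilon>0$ there are data-driven polynomial-time schemes whose state takes at most $e^{(m+\varepsilon)n\log n}$ values and for which $\liminf\mathrm E[C_n]\ge F(m;c,v)-\varepsilon$.*

*iii) If $c<1/J$, every sequence of data-driven schemes, whatever its memory, satisfies $\limsup\mathrm E[C_n]\le1-\mathcal M(2)(1-cJ-2v)$.*

Theorem 1 is proved in A.4 and A.5. Part iii) shows that, below the threshold $1/J$, full coverage needs polynomially long lists. Above it, full coverage needs the memory rate $m^*(c,v)$. For uniform binary attributes,
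$$
m^*(\infty,v)=\sum_{r\ge2}\mathcal M(r)\Big[\frac{(1-v)r}{1+(r-1)\varrho}-1\Big]_+ ,
$$
which vanishes exactly when $v\ge1-\varrho$. In all cases, replacing $V=1$ by any $V=n^{o(1)}$ leaves the required rate unchanged.

The ARI counts pairs, so it also rewards fragments of clusters. The next theorem shows that fragments bring no gain when attributes are plentiful. Define
$$
\mathcal R(m)=\frac{2\lambda}{1-\alpha}\max_{\xi\in\Xi(m;\infty,0)}\sum_{r\ge2}\binom r2\mathcal M(r)\xi_r\in[0,1].
$$

**Theorem 2.** *Let $V=1$ and $m\ge0$.*

*i) For any sequence $L$, every sequence of schemes with memory rate $m$ satisfies*
$$
\limsup\mathrm E[\mathrm{ARI}_n]\le\frac{2\mathcal R(m)}{1+\mathcal R(m)}.\tag{2}
$$
*In particular, $\mathsf M_n=o(n\log n)$ implies $\mathrm{ARI}_n\to0$ in probability.*

*ii) If $L/\log n\to\infty$, then for each $\varepsilon>0$ there are data-driven polynomial-time schemes with memory rate $m+\varepsilon$ whose expected ARI is eventually at least the right-hand side of (2) minus $\varepsilon$.*

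*iii) If $L/\log n\to c\in(1/J,\infty]$, data-driven schemes with memory rate $m$ and $\mathrm E[\mathrm{ARI}_n]\to1$ exist if and only if $m\ge m^*(c,0)$.*

The proof is in A.6. By Proposition 1, the cost per pair $g_r/\binom r2$ decreases in $r$. The optimum in (2) therefore spends its memory on the largest clusters first.

## 3 Mini-batches and step sizes

### 3.1 How much of the file must be read

**Proposition 2.** *Let $V=1$. Suppose that $S$ is a function of $\omega$ and $(x_i)_{i\in\mathcal I}$, where $\mathcal I$ is determined by $\omega$ and $|\mathcal I|/n\to\varphi\in[0,1]$ in probability. Then, for any $L$ and any memory,*
$$
\limsup\mathrm E[\mathrm{ARI}_n]\le\frac{2R_\varphi}{1+R_\varphi},\qquad R_\varphi=1-(1-\varphi)^2\Big(1+\frac\varphi\lambda\Big)^{\alpha-2}.
$$
*If $L/\log n\to c\in(1/J,\infty]$, some such scheme attains the bound.*

The proof is in A.7. For $T$ independent uniform mini-batches of size $B=o(n)$, with $BT/n\to s$ passes, one has $\varphi=1-e^{-s}$. Thus $o(1)$ passes are useless. When $c>1/J$, a bounded number of passes suffices for any fixed accuracy below one.

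### 3.2 Step sizes

The recursion of Beraha and Favaro (2025, Section B.4) can need many more passes. It has $K$ components, with soft counts $n_{k\ell d}$ and totals $N_k$. At step $t$ it computes responsibilities $r_{ik}$ on a mini-batch $\mathcal B_t$ of size $B$, at most $V$ of them non-zero per record, and sets
$$
n_{k\ell d}\leftarrow(1-\rho_t)n_{k\ell d}+\rho_t\frac nB\sum_{i\in\mathcal B_t}r_{ik}\mathbf 1\{x_{i\ell}=d\}.
$$
We take $\rho_t=t^{-\kappa}$ for $t=1,\ldots,T$, with $\kappa\in(1/2,1]$; their experiments use $\kappa=0.9$. We allow either normalization, $N_k=\sum_dn_{k1d}$ or $N_k=\sum_{\ell,d}n_{k\ell d}$. The stick parameters are $a_k=1-\alpha+N_k$ and $b_k=\lambda n+\alpha(k-1)+\sum_{j>k}N_j$. From the final state, record $i$ is assigned to a component maximizing
$$
\psi(a_k)-\psi(a_k+b_k)+\sum_{j<k}[\psi(b_j)-\psi(a_j+b_j)]+\sum_{\ell=1}^L\log\frac{f(n_{k\ell\cdot}+e_{x_{i\ell}})}{f(n_{k\ell\cdot})}.\tag{3}
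$$
Here $\psi$ is the digamma function, $e_d$ is a unit vector, and $f(u)=\sum_dp_d\{1+(1-\beta)/(\beta p_d)\}^{u_d}$.

**Proposition 3.** *Let $K=O(n)$ and $L=O(n)$. If $BVT^\kappa\log n=o(n)$, then $\mathrm{ARI}_n\to0$ in probability, for every initialization and every choice of mini-batches.*

The proof is in A.8. For bounded $B$ and $V$ and $\kappa=0.9$, an ARI bounded away from zero thus requires $n^{1/9-o(1)}$ passes. The reason is that the recursion forgets entities faster than it revisits them.

## 4 Numerical illustrations

We evaluate the formulas for uniform binary attributes, $\beta=0.2$, $\alpha=0$, $\lambda=1$ and $L/\log n\to\infty$. Theorem 2 gives the following points of the optimal curve.

| Sizes of the clusters kept | $\ge5$ | $\ge4$ | $\ge3$ | $\ge2$ |
|---|---|---|---|---|
| Memory rate $m$ | 0.0046 | 0.0103 | 0.0235 | 0.0509 |
| Best limiting ARI | 0.476 | 0.667 | 0.857 | 1 |

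By comparison, storing one label per record uses $n\log n$ nats, that is, rate $1$.

For ten uniform categories, Proposition 1 gives $g_2\approx0.0073$, $0.037$ and $0.162$ at $\beta=0.01$, $0.05$ and $0.2$. The leading constant is therefore small under light distortion, and terms of order $n$ may dominate at the sample sizes of current experiments.

## 5 Discussion

Under any fixed positive distortion, no global state of $o(n)$ words of $O(\log n)$ bits can label records accurately, however many attributes are collected. The linear size of the SVI state is thus unavoidable, although its leading constant can be made small.

Our construction is a random code rather than a variational algorithm, and its data-independent seed is not charged to memory. A practical algorithm near the limit remains to be found. Two questions are also left open: the exact ARI curve for finite $c$, and the exact trade-off for data-driven schemes when $c\le1/J$.

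# Supplementary material

## A Proofs

### A.1 Block sizes and the adjusted Rand index

Any $s$ given records share a block with probability $(1-\alpha)_{(s-1)}/(\lambda n+1)_{(s-1)}$. Hence, for each fixed $s$,
$$
\mathrm E\sum_{b\in\Pi_n}|b|^s=O(n).\tag{A.1}
$$
It follows that the largest block has size $O_P(n^\varepsilon)$ for every $\varepsilon>0$. Also $\sum_{r>R}r^2\mathrm E[M_{r,n}]/n=O(1/R)$ uniformly in $n$, so limits in (1) may be summed against weights of order $r^2$. The binomial series gives, for $z\in[0,1]$,
$$
\sum_r\binom r2\mathcal M(r)z^r=\frac{1-\alpha}{2\lambda}z^2\Big(1+\frac{1-z}\lambda\Big)^{\alpha-2}.\tag{A.2}
$$

For $V=1$, let $A_n$, $\hat A_n$ and $Z_n$ count the pairs sharing a true block, a label, and both, respectively. Then $A_n/n\to(1-\alpha)/(2\lambda)$ in probability. With $e_n=A_n\hat A_n/\binom n2$,
$$
\mathrm{ARI}_n=\frac{Z_n-e_n}{(A_n+\hat A_n)/2-e_n}=\frac{2Z_n}{A_n+\hat A_n}+o_P(1),\tag{A.3}
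$$
because $e_n/(A_n+\hat A_n)\le A_n/\binom n2$. The ARI is bounded, so $o_P(1)$ errors vanish in expectation.

### A.2 Proof of Proposition 1

Write $X=(X_1,\ldots,X_r)$, and let $Q_j$ be the $j$-th marginal of a law $Q$ on $[D]^r$.

**Lemma 1.** *The function $\Phi_r$ is convex, its subgradients on $(0,H)$ lie in $[1,r]$, and $\Phi_r(a)/a\downarrow r/q_r$ as $a\downarrow0$.*

*Proof.* To obtain convexity, choose between two auxiliary variables by an independent coin, and include the coin in $U$. Since $\Phi_r(0)=0$ and $\Phi_r(a)\ge a$, the subgradients are at least $1$. If $U$ is feasible for $a$, then
$$
\Phi_r(H)\le H(X)\le I(U;X)+\sum_jH(X_j\mid U)\le I(U;X)+r(H-a).
$$
So the subgradients are at most $r$.

For $q\ge1$, the following are equivalent (Carlen and Cordero-Erausquin, 2009; Nair, 2014):

- (a) $\|\mathsf Tf\|_r\le\|f\|_q$ for all $f$;
- (b) $\mathrm E\prod_jf_j(X_j)\le\prod_j\|f_j\|_q$ for all $f_j\ge0$;
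- (c) $\sum_j\mathrm{KL}(Q_j\|p)\le q\,\mathrm{KL}(Q\|P_r)$ for all $Q$;
- (d) $\sum_jI(U;X_j)\le q\,I(U;X)$ for all $U$.

We recall why. The expectation in (b) equals $\mathrm E_p\prod_j\mathsf Tf_j$, so (a) and (b) are equivalent by Hölder's inequality. The Donsker–Varadhan inequality gives (c) from (b) with $f_j=(Q_j/p)^{1/q}$, and (b) from (c) with $Q\propto P_r\prod_jf_j$. Averaging (c) gives (d). Conversely, $P_r$ has full support, so $P_r=\epsilon Q+(1-\epsilon)Q'$ for small $\epsilon$, with $\mathrm{KL}(Q'\|P_r)=O(\epsilon^2)$. Applying (d) to the mixture indicator and letting $\epsilon\to0$ gives (c).

The best constant in (d) is at least $1$, as $U=X_1$ shows, so it equals $q_r$. Hence $\inf_a\Phi_r(a)/a=r/q_r$, and convexity gives the monotone limit. ∎

Part i) follows from Lemma 1.

For iii), when $p_*=1/2$, (a) holds exactly when $q\ge1+(r-1)\varrho$ (Bonami, 1970). When $p_*<1/2$, $r=2$ and $1<q<2$, it holds exactly when
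$$
\varrho\le\frac{\sinh(u-u/q)}{\sinh(u/q)},\qquad u=\log\frac{1-p_*}{p_*}
$$
(Oleszkiewicz, 2003; Wolff, 2007). At equality, substituting $1/q=(1+g_2)/2$ gives $\tanh(ug_2/2)=\frac{1-\varrho}{1+\varrho}\tanh(u/2)$. The formula follows from $\tanh(u/2)=1-2p_*$.

For ii), these formulas give $g_2>0$. Discarding the coordinate with the smallest $I(U;X_j)$ shows $\Phi_r\le\Phi_{r+1}$, hence $g_r\le g_{r+1}$. Now let $2\le r<s$. The positive operator $\mathsf T$ is a contraction from $L^1$ to $L^1$ and from $L^{q_s}$ to $L^s$. Riesz–Thorin interpolation with parameter $\vartheta=(1-1/r)/(1-1/s)$ gives $1/q_r-1/r\ge\vartheta(1/q_s-1/s)$. This is the inequality $g_r/(r-1)\ge g_s/(s-1)$. ∎

### A.3 Two inequalities

An *indexed record* is a point of $[n]\times[D]^L$. Let $\mu_r$ be the law of $r$ records of one entity, equipped with independent uniform indices, and set $\mu=\mu_1$. Let $\mathcal T_\zeta$ be the event that the empirical law of the $L$ attribute columns is within $\zeta$ of $P_r$ in the supremum norm.

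**Lemma 2.** *Let $E$ be any set of indexed records.*

*i) We have $\mu_r(E^r)\le\mu(E)^{1+g_r}$.*

*ii) Let $t$ be a subgradient of $\Phi_r$ at $a\in(0,H)$, and let $\tau>0$. There is $\zeta>0$, not depending on $n$, $L$ or $E$, such that*
$$
\mu_r(E^r\cap\mathcal T_\zeta)\le\mu(E)^t\exp\{L(ta-\Phi_r(a)+\tau)\}.
$$

*Proof.* In case i) put $t=r/q_r$, so that $t\in[1,r]$ in both cases. Let $G$ be the event on the left-hand side, assumed to have positive probability. Let $\nu=\mu_r(\cdot\mid G)$, with indices $\iota_j$ and records $x_j$, and set $\kappa_j=\log n-H_\nu(\iota_j\mid x_j)\ge0$. The chain rule and subadditivity of entropy give
$$
-\log\mu_r(G)=\mathrm{KL}(\nu\|\mu_r)\ge\mathrm{KL}(\nu_x\|P_r^{\otimes L})+\sum_j\kappa_j.
$$
Under $\nu$ each indexed record lies in $E$, so
$$
-\log\mu(E)\le\mathrm{KL}(\nu_{x_j}\|p^{\otimes L})+\kappa_j.
$$
Since $t/r\le1$, these combine to give
$$
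\log\frac{\mu_r(G)}{\mu(E)^t}\le\frac tr\sum_j\mathrm{KL}(\nu_{x_j}\|p^{\otimes L})-\mathrm{KL}(\nu_x\|P_r^{\otimes L})\le\sum_{\ell=1}^L\mathrm E_\nu h(Q^{(\ell)}).
$$
Here $h(Q)=\frac tr\sum_j\mathrm{KL}(Q_j\|p)-\mathrm{KL}(Q\|P_r)$, and $Q^{(\ell)}$ is the conditional law of column $\ell$ given the earlier columns. The last step uses the chain rule and, for the marginal terms, convexity of relative entropy.

In case i), $h\le0$ by (c) in A.2. In case ii), let $\hat h$ be the concave envelope of $h$. By Jensen's inequality the sum is at most $L\hat h(\bar Q)$, where $\bar Q$ is the mean empirical law of the columns under $\nu$. This law is within $\zeta$ of $P_r$. Moreover,
$$
\hat h(P_r)=\sup_U\Big\{\frac tr\sum_jI(U;X_j)-I(U;X)\Big\}\le ta-\Phi_r(a),
$$
because $t$ is a subgradient. The finite concave function $\hat h$ is continuous at the interior point $P_r$ of the simplex, which completes the proof. ∎

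**Lemma 3.** *For each value $(s,\omega)$ of the state and seed, let $f_r(s,\omega;\cdot)\ge0$ be a symmetric function of $r$ indexed records with $\int e^{f_r}\,\mathrm d\mu_r\le2^r$. Then*
$$
\mathrm E\sum_{b\in\Pi_n}f_{|b|}\big(S,\omega;(i,x_i)_{i\in b}\big)\le\mathsf M_n+2n.
$$

*Proof.* Condition on $\omega$ and on the multiset of block sizes. The latter is a function of $\Pi_n$, so the conditional mutual information between $S$ and $(\Pi_n,\boldsymbol X)$ is at most $\mathsf M_n$.

By exchangeability, the blocks may be filled with indices by a uniform permutation of $[n]$. Its law has density at most $n^n/n!\le e^n$ with respect to independent uniform indices. Under the latter law the blocks are independent, with laws $\mu_{|b|}$. So, for fixed $s$, the exponential of the sum has mean at most $(2e)^n\le e^{2n}$. The Donsker–Varadhan inequality gives the claim. ∎

### A.4 Proof of Theorem 1, parts i) and iii)

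*Part i).* Given $(s,\omega)$, let $E_k$ be the set of indexed records whose list contains the label $k$. Then $\sum_k\mu(E_k)\le V$. Put $\delta=V\log n/n$, and call $k$ *light* if $\mu(E_k)\le\delta$ and *heavy* otherwise. There are at most $n/\log n$ heavy labels, and for $t\ge1$,
$$
\sum_{k\text{ light}}\mu(E_k)^t\le V\delta^{t-1}.\tag{A.4}
$$

Suppose first that $c$ is finite, and take $a=(1-v)/c$. Let $G_r$ be the event that $\mathcal T_\zeta$ holds and all $r$ lists share a light label. By Lemma 2 ii) and (A.4),
$$
\mu_r(G_r)\le V\delta^{t-1}e^{L(ta-\Phi_r(a)+\tau)}=n^{1-c\Phi_r(a)+c\tau+o(1)}.
$$
For the bound with $c=\infty$, omit $\mathcal T_\zeta$ from $G_r$. Lemma 2 i) then gives, for any $L$,
$$
\mu_r(G_r)\le V\delta^{g_r}=n^{1-(1-v)(1+g_r)+o(1)}.
$$

Fix $R$ and $\varepsilon>0$, and take $\tau$ small. In both cases $\mu_r(G_r)\le n^{-[\gamma_r-\varepsilon]_+}$ for all $r\le R$ and large $n$, uniformly in $(s,\omega)$. Thus Lemma 3 applies with $f_r=[\gamma_r-\varepsilon]_+(\log n)\mathbf 1_{G_r}$ for $r\le R$, and $f_r=0$ otherwise.

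Let $nu_{r,n}$ be the expected number of covered blocks of size $r$ under an optimal assignment. A covered block satisfies $G_r$ unless its label is heavy or, for finite $c$, it violates $\mathcal T_\zeta$. Labels are distinct, so at most $n/\log n$ blocks have a heavy label. By the law of large numbers, the expected number of violations among blocks of size at most $R$ is $o(n)$. Therefore
$$
\limsup_n\sum_{r\le R}[\gamma_r-\varepsilon]_+u_{r,n}\le m.
$$

Pass to a subsequence along which $\mathrm E[C_n]$ tends to its upper limit and every $u_{r,n}$ converges. By (1) the limits have the form $\mathcal M(r)\xi_r$ with $\xi_r\in[0,1]$. Letting $\varepsilon\to0$ and $R\to\infty$ shows that $\xi\in\Xi(m;c,v)$. By A.1, $\mathrm E[C_n]=\sum_rru_{r,n}$ converges to $\sum_rr\mathcal M(r)\xi_r\le F(m;c,v)$.

*Part iii).* Let $\Pi'$ consist of the blocks whose size is not two. Given $\Pi'$, the other records are paired by a uniform perfect matching $\sigma$. Stirling's formula gives $H(\sigma\mid\Pi')=\mathrm E[M_{2,n}]\log n+O(n)$. Comparing with the law under which these records are independent gives $I(\sigma;\boldsymbol X\mid\Pi')\le\mathrm E[M_{2,n}]LJ$.

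Given $(\boldsymbol X,\omega,\Pi')$, all lists are known. To specify $\sigma$ it suffices to say which records are covered, where each covered record's label stands in its list, and who the partner of each uncovered record is. Thus
$$
\mathrm E[M_{2,n}](\log n-LJ)\le2\,\mathrm E[M_{2,n}]\log V+(1-\mathrm E[C_n])\,n\log n+O(n).
$$
Dividing by $n\log n$ proves the claim. ∎

### A.5 Proof of Theorem 1, part ii)

Fix $\xi\in\Xi(m;c,v)$, an integer $R$ and a small $\tau>0$. We may assume that $c$ is finite. Otherwise we use only $\lceil c'\log n\rceil$ attributes; by Proposition 1 i), a large $c'$ raises each $\gamma_r$, $r\le R$, by at most $\tau$.

*Step 1: a preliminary partition.* Choose $0<\eta_0<cJ-1$, and join $i$ and $j$ when
$$
\prod_{\ell=1}^L\frac{P_2(x_{i\ell},x_{j\ell})}{p_{x_{i\ell}}p_{x_{j\ell}}}\ge n^{1+\eta_0}.
$$
By Markov's inequality, records in different blocks are joined with probability at most $n^{-1-\eta_0}$, even conditionally on one of them. By Hoeffding's inequality, records in the same block fail to be joined with probability at most $n^{-\eta}$, for some $\eta\in(0,\eta_0]$ and large $n$. So $O_P(n^{1-\eta})$ pairs are misclassified.

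Let $\hat\Pi$ be the partition into connected components. Changing one edge creates or destroys at most three components. Hence $O_P(n^{1-\eta})$ blocks belong to only one of $\Pi_n$ and $\hat\Pi$.

*Step 2: codebooks.* For $r\le R$, Lemma 1 provides $U$ with
$$
c\,I(U;X_j)\ge1-v+2\tau\quad(j\le r),\qquad c\,I(U;X)\le1+\gamma_r+3R\tau.
$$
To obtain the first inequality for every $j$ rather than on average, permute the coordinates at random and include the permutation in $U$.

The seed contains $W_r=\lceil n^{1+\gamma_r+(3R+2)\tau}\rceil$ independent codewords of law $P_U^{\otimes L}$. A record $x$ *accepts* the codeword $u$ if, for some $j\le r$,
$$
\prod_{\ell=1}^L\frac{\Pr[X_j=x_\ell\mid U=u_\ell]}{p_{x_\ell}}\ge n^{1-v+\tau}.
$$
By Markov's inequality, for fixed $u$ and $x\sim p^{\otimes L}$,
$$
\Pr[x\text{ accepts }u]\le Rn^{v-1-\tau}.\tag{A.5}
$$

We next use the covering argument of rate-distortion theory. Draw $(u,x_1,\ldots,x_r)$ from $P_{U,X}^{\otimes L}$. Let $G$ be the event that every $x_j$ accepts $u$ and that the density of $P_{U,X}^{\otimes L}$ with respect to $(P_U\otimes P_r)^{\otimes L}$ is at most $W_rn^{-\tau}$. By the law of large numbers, $\pi=\Pr[G\mid x_1,\ldots,x_r]\to1$ in probability. Given the records, an independent codeword is accepted by all of them with probability at least $\pi n^\tau/W_r$. Hence a true block of size $r$ has no commonly accepted codeword with probability at most $\mathrm E\exp(-\pi n^\tau)\to0$.

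*Step 3: the state.* Select each block of $\hat\Pi$ of size $r\le R$ with probability $\xi_r$, using a uniform seed variable attached to its least index. Give it the first codeword of the $r$-th codebook that all its records accept, if there is one.

For each $r$, the state stores only the *multiset* of chosen codeword indices. If this has more than $k_r=\lceil(\xi_r\mathcal M(r)+\tau)n\rceil$ elements, an event of vanishing probability, it is replaced by the empty multiset. The logarithm of the number of states is at most
$$
\sum_{r\le R}\log\binom{W_r+k_r}{k_r}\le\sum_{r\le R}k_r\log\{e(1+W_r/k_r)\}\le(m+O(\tau))\,n\log n+O(n),
$$
where the constant in $O(\tau)$ may depend on $R$. Forgetting the order of the codewords is what saves $\log n$ per block.

*Step 4: the lists.* Each stored copy of a codeword is a separate label. The list of a record consists of the copies it accepts, provided that their number is between $1$ and $V$. Otherwise the record receives a private label. All steps take polynomial time.

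Call an acceptance *foreign* unless the copy was chosen for the record's own true block. Given $\Pi_n$, the codeword that Step 3 would give to a true block is independent of the records outside it. By (A.5), copies chosen for true blocks cause $O_P(n^{1+v-\tau})$ foreign acceptances.

For the other copies we need a uniform bound. Given $\Pi_n$ and a codeword, the number of true blocks containing a record that accepts it is a sum of independent indicators, with mean at most $Rn^{v-\tau}$. It reaches $k=\lceil n^v\log n\rceil$ with probability at most $(eRn^{v-\tau}/k)^k$, which is smaller than any power of $n$. By a union bound and A.1, with probability tending to one,
$$
\text{every codeword is accepted by at most }n^{v+o(1)}\text{ records.}\tag{A.6}
$$
With Step 1, the total number of foreign acceptances is therefore at most $n^{1+v-\min(\tau,\eta)+o(1)}=o(nV)$, with probability tending to one.

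So only $o_P(n)$ records have $V$ or more foreign acceptances, and all but $o_P(n)$ of the selected true blocks are covered by their own copies. Hence $C_n\ge\sum_{r\le R}r\mathcal M(r)\xi_r-o_P(1)$. It remains to take $\xi$ optimal, then $R$ large, and then $\tau$ small. ∎

### A.6 Proof of Theorem 2

Define light labels as in A.4, with $\delta=\log n/n$. Let $Z_n^\circ$ count the pairs sharing both a true block and a light label. We claim that
$$
\mathrm{ARI}_n\le\frac{2Z_n^\circ}{A_n+Z_n^\circ}+o_P(1).\tag{A.7}
$$
Let $n_h$ records have heavy labels. If $n_h>n(\log n)^{-1/4}$, then $\hat A_n\ge(n\sqrt{\log n}-n)/2$ by the Cauchy–Schwarz inequality, because there are at most $n/\log n$ heavy labels. In this case (A.3) is $o_P(1)$. Otherwise, $Z_n-Z_n^\circ\le(n_h\sum_b|b|^3)^{1/2}=o_P(n)$ by (A.1), and (A.7) follows from $\hat A_n\ge Z_n$.

*Part i).* For a block $b$ of size $s\ge2$, let $r_b$ be the largest number of its records sharing a light label, with $r_b=1$ if no two do. By Lemma 2 i) and (A.4), $\mu_s(r_b=r)\le\binom sr\delta^{g_r}$. Hence $f_s=g_{r_b}\log(1/\delta)$, with $f_1=0$, satisfies the hypothesis of Lemma 3, and
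$$
\mathrm E\sum_{|b|\ge2}g_{r_b}\le\frac{\mathsf M_n+2n}{\log(n/\log n)}.
$$

Put $w_b=(r_b-1)/(s-1)$. Each record of $b$ shares a light label with at most $r_b-1$ others in $b$, so $b$ contributes at most $\binom s2w_b$ to $Z_n^\circ$. On the other hand, Proposition 1 ii) gives $g_{r_b}\ge g_sw_b$.

As in A.4, pass to a subsequence along which $\mathrm E[\mathrm{ARI}_n]$ tends to its upper limit and $n^{-1}\mathrm E\sum_{|b|=s}w_b\to\mathcal M(s)\xi_s$ for every $s\ge2$. Fatou's lemma gives $\sum_s\mathcal M(s)g_s\xi_s\le m$. By A.1, along this subsequence,
$$
\limsup\frac{\mathrm E[Z_n^\circ]}n\le\sum_s\binom s2\mathcal M(s)\xi_s\le\frac{1-\alpha}{2\lambda}\mathcal R(m).
$$
The map $z\mapsto2z/(1+z)$ is increasing and concave, so (A.7) and Jensen's inequality give (2). Finally, $\mathcal R(0)=0$ because $g_r>0$ for $r\ge2$, while $\mathrm{ARI}_n\ge-o_P(1)$ by (A.3).

*Part ii).* Use the scheme of A.5 with $V=1$. Every pair that shares a label but not a block involves a foreign acceptance. By (A.6), each foreign acceptance creates at most $n^{o(1)}$ such pairs. Hence
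$$
\hat A_n=Z_n+o_P(n),\qquad \frac{Z_n}n\ge\sum_{r\le R}\binom r2\mathcal M(r)\xi_r-o_P(1).
$$
Choose $\xi$ attaining $\mathcal R(m)$, then $R$ large and $\tau$ small, and apply (A.3).

*Part iii).* The last display also holds for finite $c>1/J$. If $m\ge m^*(c,0)$, take $\xi\equiv1$ and let $R\to\infty$ and $\tau\to0$ by a diagonal argument.

Conversely, suppose that $\mathrm E[\mathrm{ARI}_n]\to1$. By (A.3), the two partitions disagree on $A_n+\hat A_n-2Z_n=o_P(n)$ pairs. Every record whose true and estimated blocks differ belongs to such a pair. Therefore $C_n\to1$ in probability, and Theorem 1 i) forces $m\ge m^*(c,0)$. ∎

### A.7 Proof of Proposition 2

Call a block *unread* if it misses $\mathcal I$. By exchangeability, a block of size $r$ is unread with probability $(1-\varphi)^r+o(1)$, and two blocks of sizes $r$ and $r'$ are both unread with probability $(1-\varphi)^{r+r'}+o(1)$. By Chebyshev's inequality and (A.2), the other blocks contain $(R_\varphi+o_P(1))A_n$ true pairs.

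Condition on $\omega$, on the restriction of $\Pi_n$ to $\mathcal I$, and on the records in $\mathcal I$. This fixes the sets $E_k$. By the Ewens–Pitman prediction rule, two given indices outside $\mathcal I$ share an unread block with probability at most $1/(\lambda n)$. In that event their records have law $P_2^{\otimes L}$. Summing over the indices, the expected contribution of unread blocks to $Z_n^\circ$ is at most
$$
\frac n\lambda\sum_{k\text{ light}}\mu_2(E_k^2)\le\frac n\lambda\delta^{g_2}=o(n).
$$
The upper bound now follows from (A.7).

To attain it, store the records in $\mathcal I$ and use the graph of Step 1 in A.5. Label $i$ by the least $j\in\mathcal I$ that equals $i$ or is joined to $i$, and by a private label if there is none. Every block that meets $\mathcal I$ and no misclassified pair receives a single label. By A.1, the blocks that meet a misclassified pair contain $o_P(n)$ true pairs.

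Now let records $i$ and $i'$ in different blocks share the label $j$. If $j$ lies in the block of $i'$, then $ij$ is a false edge, and A.1 shows that there are $o_P(n)$ such pairs. The same holds with $i$ and $i'$ exchanged. If the three blocks are distinct, the expected number of such triples is at most $n^3n^{-2-2\eta_0}=o(n)$. Thus $\hat A_n=Z_n+o_P(n)$, and (A.3) completes the proof. ∎

### A.8 Proof of Proposition 3

Since $\rho_1=1$, the final counts are a convex combination of the scaled mini-batch counts. Put $W=\lceil5T^\kappa\log n\rceil$. The steps before the last $W$, if there are any, have total weight at most $\exp(-WT^{-\kappa})\le n^{-5}$.

Call a component *dormant* if it received no responsibility in the last $W$ steps. At most $BVW$ components are not dormant. A dormant component has $\sum_dn_{k\ell d}\le n^{-4}$ for each $\ell$, and hence $N_k=O(n^{-3})$.

The function $\log f$ is Lipschitz. So, for dormant $k$, the last sum in (3) is within $O(Ln^{-4})=O(n^{-3})$ of a value that does not depend on $k$.

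Next, $a_{j+1}+b_{j+1}=b_j+1$ and $\psi(b+1)=\psi(b)+1/b$. The remaining terms of (3) therefore equal
$$
\psi(a_k)-\psi(a_1+b_1)-\sum_{j<k}\frac1{b_j}.
$$
For dormant $k$ we have $\psi(a_k)=\psi(1-\alpha)+O(n^{-3})$, while $b_j=O(n^2)$ for all $j$. For large $n$, every record thus strictly prefers the first dormant component to all later dormant ones.

At most $BVW+1=o(n)$ labels are consequently used. The Cauchy–Schwarz inequality gives $\hat A_n/n\to\infty$, and (A.3) gives $\mathrm{ARI}_n\to0$ in probability. ∎
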